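# A Sharp Stability Threshold for Persistency in MAP Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real instances of MAP inference in Potts models tend to have two properties. Perturbing the instance changes few labels of the MAP solution, and the pairwise LP relaxation is *persistent* (exactly integral and correct) on almost every vertex. Lang, Sontag and Vijayaraghavan (2019) set out to explain the second property by the first. Their condition involves an optimal dual solution of the LP, and later dual-free results bound only the $\ell_1$ error. We determine how large the perturbations must be for the implication to hold: with $k\ge3$ labels, the threshold is a factor of exactly $k-1$.

Suppose that dividing weights by up to $k-1$, multiplying them by up to $3$, and raising node costs by up to $\epsilon$ never changes more than $s$ labels. We prove that every LP solution is then persistent on all but $k(1+D/\epsilon)s$ vertices, where $D$ is the maximum weighted degree. If $k-1$ is replaced by any smaller number, there are arbitrarily large bounded-degree instances with $s=O(1)$ whose unique LP solution is fractional at every vertex.

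## 1 INTRODUCTION

Many inference problems in machine learning are NP-hard, and yet simple relaxations solve them almost exactly in practice. Stability is one of the main proposed reasons. The solution of a meaningful instance should not depend much on the precise values of its parameters, and one hopes that this robustness makes relaxations accurate.

We study this hope for MAP inference in Potts models, a standard formulation of stereo vision and segmentation. Lang et al. (2019) report two observations on such problems. First, after a multiplicative perturbation of a stereo instance, the MAP solution kept more than 95% of its labels. Second, the pairwise LP relaxation was exactly integral and correct on at least 98% of the vertices of each instance they studied. The second property is called *persistency*. It matters because methods for partial optimality and exact inference work on the integral part of the LP solution, leaving only the rest to combinatorial search (Savchynskyy et al., 2013; Swoboda et al., 2016).

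Does the first observation imply the second? This question motivated the *block stability* of Lang et al. (2019). However, their blocks must be stable after the node costs are modified by an optimal dual solution, so the condition refers to the LP whose behavior it should explain. Lang et al. (2021a) pointed out this drawback and gave a dual-free bound on the $\ell_1$ distance between the LP and MAP solutions. Such a bound does not make even one vertex integral.

We answer the question for every number of labels $k\ge3$.

- If perturbations by a factor $k-1$ change few MAP labels, then every LP solution is exactly persistent on all but proportionally few vertices. This holds on every graph, and the hypothesis mentions only integer solutions.
- The factor $k-1$ is optimal. Below it, an instance in which only $O(1)$ labels can change may have an LP solution that is fractional everywhere. On planar graphs, the factor must still grow with $k$.
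- There is no intermediate behavior. For each range of perturbations, a finite linear system decides which of these two cases holds.
- At the same threshold, a block that is stable in isolation is persistent except on a set proportional to its boundary.

A factor of 2 is enough for the LP to be tight when no label changes (Lang et al., 2018). Our results show that a bounded number of changing labels already raises the required factor to $k-1$.

## 2 BACKGROUND

### 2.1 MAP Inference and the Pairwise LP

An instance consists of a graph $G=(V,E)$, a set $L$ of $k\ge3$ labels, node costs $\theta_u\in\mathbb R^L$ and weights $w_{uv}\ge0$. A *MAP labeling* is a minimizer $g:V\to L$ of
$$Q(h)=\sum_u\theta_u(h(u))+\sum_{uv\in E}w_{uv}[h(u)\ne h(v)].$$
Let $D=\max_u\sum_v w_{uv}$, and let $\operatorname{ham}(h,g)$ be the number of vertices where $h$ and $g$ differ. We write $\mathbf 1_i$ and $\mathbf 1_A$ for indicator vectors in $\mathbb R^L$, and $z(P)=\sum_{i\in P}z(i)$.

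After its edge variables are minimized out, the pairwise LP chooses a probability vector $x_u$ on $L$ for each vertex, minimizing
$$Q(x)=\sum_u\langle\theta_u,x_u\rangle+\sum_{uv\in E}w_{uv}\,d(x_u,x_v),\qquad d(p,q)=\tfrac12\|p-q\|_1 .$$
This is the relaxation of Kleinberg and Tardos (2002). An *LP solution* is a minimizer. Given a MAP labeling $g$, the set of non-persistent vertices is
$$Z(x)=\{u: x_u\ne\mathbf 1_{g(u)}\}.$$
For probability vectors $p,q$ and any $P\subseteq L$,
$$d(p,q)\ge(p-q)(P),\quad\text{with equality iff $p\ge q$ on $P$ and $p\le q$ off $P$.}\tag{1}$$

Our examples restrict each vertex to a *list* of labels. This is shorthand for giving the other labels a large constant cost, so that neither the LP nor any perturbed MAP labeling uses them.

### 2.2 Stability

We perturb weights as in Lang et al. (2018) and node costs as in Lang et al. (2021a).

**Definition 1.** Let $\beta,\gamma\ge1$ and $\epsilon\ge0$. A *$(\beta,\gamma,\epsilon)$-perturbation* is an instance on the same graph with $w/\beta\le w'\le\gamma w$ and $\theta\le\theta'\le\theta+\epsilon$ entrywise.

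**Definition 2.** An instance with MAP labeling $g$ is *$(\beta,\gamma,\epsilon)$-stable up to $s$* if every MAP labeling $h$ of every $(\beta,\gamma,\epsilon)$-perturbation has $\operatorname{ham}(h,g)\le s$.

The case $s=0$ is ordinary stability, for which the following is known.

**Theorem 1** (Lang et al., 2018). *If an instance is $(2,1,0)$-stable up to $0$, then $Z(x)=\emptyset$ for every LP solution $x$.*

Stability was introduced by Bilu and Linial (2012). Definition 2 is a form of the *weak stability* of Makarychev et al. (2014), who gave algorithms that find a solution near the optimum of a weakly stable cut problem. Lang et al. (2021b) proved that every local optimum of $\alpha$-expansion is a MAP labeling of a $(1,2,0)$-perturbation, so Definition 2 explains that algorithm with a factor of 2. These results do not bound the number of fractional vertices of an LP solution.

From now on $\epsilon>0$. Section 5.2 shows that this is necessary when $s>0$.

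## 3 THE PERSISTENCY THRESHOLD

This section builds up to our main result, Theorem 2. The lemmas and Corollary 1 are proved in Appendix A.

**Informal Theorem** (see Theorem 2). *Stability of all but a few labels forces persistency at all but a few vertices if weights may shrink by a factor $k-1$ and grow by a factor $3$. If they may only shrink by less than $k-1$, it forces persistency nowhere.*

The usual way to derive integrality from stability is to round the LP solution to a random labeling that competes with $g$ in a perturbed instance (Makarychev et al., 2014; Angelidakis et al., 2017; Lang et al., 2018). Those roundings change a vertex with probability proportional to its fractional mass, so they cannot count vertices whose mass is tiny. We use roundings that ignore the masses and see only the supports.

A *marked set* is a pair $(a,S)$ with $a\in S\subseteq L$. The mark will be the MAP label of a vertex, and $S$ will be its LP support together with that label.

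**Definition 3.** A *support rounding* is a random function $R$ that assigns a label $R(a,S)\in S$ to every marked set, such that $\Pr[R(a,S)\ne a]>0$ for some $(a,S)$. Its *drift* and *mobility* are
$$\xi(a,S)=\mathbb E\,\mathbf 1_{R(a,S)}-\mathbf 1_a,\qquad m=\min_{(a,S):\,|S|\ge2}\Pr[R(a,S)\ne a].$$

Put $\kappa(a,b)=1/\beta$ if $a=b$, and $\kappa(a,b)=\gamma$ otherwise.

**Definition 4.** A nonempty set $P$ is *admissible* for the ordered pair $(a,S),(b,S')$ if $S\setminus S'\subseteq P\subseteq S\setminus\{b\}$, and $a\in P$ in case $a\ne b$. A support rounding is *$(\beta,\gamma)$-valid* if, for all ordered pairs and all admissible $P$,
$$\kappa(a,b)\Big(\Pr[R(a,S)\ne R(b,S')]-[a\ne b]\Big)\le\big(\xi(a,S)-\xi(b,S')\big)(P).\tag{2}$$

This is a finite linear system in the law of $R$, and it depends only on $k,\beta,\gamma$.

Given a labeling $g$ and a feasible point $x$, set
$$S_u=\operatorname{supp}(x_u)\cup\{g(u)\},\qquad \xi_u=\xi(g(u),S_u),\qquad h(u)=R(g(u),S_u).$$
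Let $Q^*$ be the objective with node costs $\theta$ and weights $\kappa(g(u),g(v))w_{uv}$. This is the adversarial perturbation of Lang et al. (2018). We compare the cost of $h$ with a directional derivative of the LP objective at $x$.

**Lemma 1.** *Let $R$ be $(\beta,\gamma)$-valid. The point $x^\tau=(x_u-\tau\xi_u)_u$ is feasible for small $\tau\ge0$, and every edge satisfies*
$$\frac{d}{d\tau}\Big|_{0^+}d(x_u^\tau,x_v^\tau)\le-\kappa(g(u),g(v))\Big(\Pr[h(u)\ne h(v)]-[g(u)\ne g(v)]\Big).\tag{3}$$
*If $x$ is an LP solution, then $\mathbb E\,Q^*(h)\le Q^*(g)$.*

Each vertex of $Z(x)$ is changed by $h$ with probability at least $m$, however close to integral it is. This gives a bound on their number.

**Corollary 1.** *Suppose there is a $(\beta,\gamma)$-valid rounding with mobility $m$. If an instance is $(\beta,\gamma,\epsilon)$-stable up to $s$, then every LP solution satisfies $m|Z(x)|\le(1+\gamma D/\epsilon)s$.*

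The next two lemmas say when valid roundings exist. Write $\rho=1+1/\beta$.

**Lemma 2.** *If $\beta\ge k-1$, there is a $(\beta,\rho^{k-2})$-valid rounding with mobility $\rho^{k-2}/k$.*

**Lemma 3.** *If a $(\beta,\gamma)$-valid rounding exists, then one with positive mobility exists, and*
$$\beta\ge k-1,\qquad\gamma\ge\max\Big\{\rho^{k-3},\ \tfrac12(1+\rho^{k-2})\Big\}.\tag{4}$$

Finally, when no valid rounding exists, persistency itself fails.

**Lemma 4.** *Suppose no $(\beta,\gamma)$-valid rounding exists. Then there are arbitrarily large instances that are $(\beta,\gamma,1)$-stable up to $s$, have a unique MAP labeling, and have a unique LP solution, which is fractional at every vertex. The maximum degree, $D$ and $s$ are bounded in terms of $k,\beta,\gamma$ alone.*

**Theorem 2.** *Let $k\ge3$ and $\beta,\gamma\ge1$.*

*(a) Suppose $\beta\ge k-1$ and $\gamma\ge(1+1/\beta)^{k-2}$; for example, $(\beta,\gamma)=(k-1,3)$. On every instance that is $(\beta,\gamma,\epsilon)$-stable up to $s$, every LP solution satisfies*
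$$|Z(x)|\le k\,(1+D/\epsilon)\,s .$$

*(b) Suppose either inequality in (4) fails. In particular, this covers $\beta<k-1$ with any $\gamma$, and $\gamma=1$ with any $\beta$. Then the everywhere-fractional instances of Lemma 4 exist.*

*(c) For every $(\beta,\gamma)$, either those instances exist, or the bound in (a) holds with the factor $k$ replaced by a constant $C(k,\beta,\gamma)$. The second case occurs exactly when a $(\beta,\gamma)$-valid rounding exists.*

*Proof.* For (a), put $\gamma_0=\rho^{k-2}$, so that $1\le\gamma_0<3$. The instance is also $(\beta,\gamma_0,\epsilon)$-stable up to $s$. Lemma 2 and Corollary 1 give
$$|Z(x)|\le(k/\gamma_0)(1+\gamma_0D/\epsilon)s\le k(1+D/\epsilon)s.$$
Part (b) follows from Lemmas 3 and 4. For (c), use Lemma 3 and Corollary 1 if a valid rounding exists, and Lemma 4 otherwise. The two conclusions are incompatible. ∎

## 4 STABLE BLOCKS AND SMALL SUPPORTS

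Lang et al. (2019, Appendix A.2) consider calling a block $B\subseteq V$ stable when the instance induced on $B$, with its original costs, is stable. They reject this definition, using an example whose blocks are single vertices. At our threshold, such failures are controlled by the boundary. Let $w(\partial B)$ be the total weight of the edges leaving $B$.

**Corollary 2.** *Let $(\beta,\gamma)$ be as in Theorem 2(a). Suppose the instance induced on $B$ is $(\beta,\gamma,\epsilon)$-stable up to $0$. For every MAP labeling and every LP solution $x$ of the full instance,*
$$|Z(x)\cap B|\le4k\,w(\partial B)/\epsilon .$$
*If $G$ is a two-dimensional grid, every vertex of $Z(x)\cap B$ is within distance $O(\Lambda\log\Lambda)$ of $V\setminus B$, where $\Lambda=2+kD/\epsilon$.*

Nothing is assumed about the instance outside $B$. Appendix A.5 gives the proof, and shows that the counting bound fails in the range of Theorem 2(b).

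When few labels compete at any one place, a smaller factor suffices. The following is proved in Appendix A.2.

**Corollary 3.** *Let $3\le r\le k$. Suppose an instance is $(r-1,r/2,\epsilon)$-stable up to $s$, and $x$ is an LP solution with $|S_u\cup S_v|\le r$ on every edge. Then $|Z(x)|\le(2+rD/\epsilon)s$.*

## 5 EXAMPLES

The instances of Lemma 4 come from LP duality. Here we give two explicit constructions. Both encode equations in the LP, an idea used for a different purpose by Průša and Werner (2013, 2017).

### 5.1 A Planar Chain

**Proposition 1.** *Let $\beta\ge1$ and $k\ge2\lceil3\beta^2\rceil+1$. There are arbitrarily large planar instances that are $(\beta,\gamma,\frac12)$-stable up to $s$ for every $\gamma$, and whose LP solutions are fractional at every vertex. The maximum degree, $D$ and $s$ are bounded in terms of $\beta$.*

*Proof.* Put $n=\lceil3\beta^2\rceil$ and $W=3\beta^2+\beta$. Fix a label $a$ and disjoint sets $A_0,A_1$ of $n$ other labels each, and let $A_\ell=A_{\ell\bmod2}$.

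Create hubs $u_0,\dots,u_N$ with $N\ge1$, where $u_\ell$ has list $\{a\}\cup A_\ell$. For $\ell<N$ and $i\in A_\ell$, create a vertex $v_{\ell i}$ with list $(\{a\}\cup A_0\cup A_1)\setminus\{i\}$, adjacent to $u_\ell$ and $u_{\ell+1}$. The graph is a chain of copies of $K_{2,n}$, so it is planar.

An oriented edge $(u,v)$ has a weight $w$ and a vector $\phi\in[0,w]^L$. It contributes the penalty
$$w\,d(x_u,x_v)-\langle\phi,x_u-x_v\rangle=\sum_j\Big[(w-\phi(j))(x_u(j)-x_v(j))^++\phi(j)(x_v(j)-x_u(j))^+\Big].$$
This is a Potts edge plus node costs, and it is nonnegative. We use these values:

| edge | $w$ | $\phi(a)$ | $\phi(i)$ | $\phi$ on $A_\ell\setminus\{i\}$ | $\phi$ on $A_{\ell+1}$ |
|---|---|---|---|---|---|
| $(u_\ell,v_{\ell i})$ | $W$ | $1$ | $W$ | $3\beta-1$ | $0$ |
| $(v_{\ell i},u_{\ell+1})$ | $3\beta$ | $0$ | $3\beta$ | $3\beta$ | $3\beta-1$ |

Write $M_\ell=x_{u_\ell}(A_\ell)$. The objective is the sum of the penalties minus $M_0/2$.

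If all penalties vanish, then $v_{\ell i}$ has the same masses as $u_\ell$ on $\{a\}\cup(A_\ell\setminus\{i\})$, and the same masses as $u_{\ell+1}$ on $A_{\ell+1}$. Its masses sum to one, so $x_{u_\ell}(i)=M_{\ell+1}$ for every $i\in A_\ell$. Thus $M_{\ell+1}=M_\ell/n$.

Conversely, spread mass $n^{-\ell}$ uniformly over $A_\ell$ at $u_\ell$, and define the masses of $v_{\ell i}$ by these equalities. Every penalty is then zero and $M_0=1$. Hence every LP solution has zero penalty and $M_\ell=n^{-\ell}$, and so is fractional at every vertex.

The only labeling with zero penalty is $g\equiv a$. Any other has penalty at least 1, so $g$ is the unique MAP labeling.

Now take weights $w'\ge w/\beta$, and measure node costs relative to label $a$.

- At $v_{\ell i}$, a label of $A_\ell$ costs $-2$ and cuts the edge to $u_{\ell+1}$, of weight at least $3$.
- At $v_{\ell i}$, a label of $A_{\ell+1}$ costs $-3\beta$ and cuts the edge to $u_\ell$, of weight at least $3\beta+1$.
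- At a hub other than $u_0$, a label other than $a$ costs at least $n+3\beta-1-W\ge1$.

No edge is charged twice. After the node costs are perturbed, each changed vertex other than $u_0$ still costs at least $\frac12$. The gain at $u_0$ is bounded independently of $N$, so the number of changed vertices in a MAP labeling is too. ∎

The fractional mass decays geometrically along the chain. The $\ell_1$ error is therefore bounded, although no vertex is persistent.

### 5.2 Is Every Stable Vertex Persistent?

Theorem 2 counts the non-persistent vertices. It does not say that they are the unstable ones, and this stronger statement is false for all $\beta$ and $\gamma$. The same example shows that the factor $1/\epsilon$ is needed.

**Proposition 2.** *For all $\beta,\gamma\ge1$ there is $c>0$ with the following property. For every $N\ge1$, some three-label instance with $N+7$ vertices and $D\le3$ has an LP solution that is fractional everywhere, although $N+1$ fixed vertices get label 1 in every MAP labeling of every $(\beta,\gamma,c/N)$-perturbation.*

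*Proof.* Start from a triangle like that of Lang et al. (2019), with unit weights, zero costs, and lists $\{1,2\},\{2,3\},\{1,3\}$. Call its first vertex $u$. Its LP cost is at least $3/2$, with equality only if each label has equal mass at its two vertices. This forces all masses to be $\frac12$.

Let $M$ be large in terms of $\beta,\gamma$. Add vertices $v_1,\dots,v_4$ with ordered lists $(2,3),(3,1),(1,2),(1,3)$, and edges $uv_1,v_1v_2,v_2v_3,v_3v_4,uv_4$. At $v_j$ the first label costs $M^{-2j}$ and the second costs $0$. Edges from $v_j$ to earlier vertices have weight $M^{1-2j}$. Attach to $v_4$ a path of $N$ vertices with list $\{1,3\}$, zero costs and weights $M^{-9}$. Put $c=M^{-9}/(2\beta)$.

Consider an LP solution, or a MAP labeling of a perturbation. Each $v_j$ shares only its first label with its earlier neighbors. Its earlier edges dominate its node cost, which dominates its later edge and $c$. So its mass on the first label equals the largest mass on that label among its earlier neighbors.

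If $u$ has mass $t$ on label 1, these masses are $1-t$, $t$, $1-t$ and $\max(t,1-t)$. The path copies $v_4$, since cutting one of its edges costs more than $c$.

In a labeling, $t\in\{0,1\}$, so $v_4$ and the path get label 1. In the LP, the triangle's objective grows linearly away from its unique minimizer, and the edges leaving it have weight $O(1/M)$. So $t=\frac12$, and every vertex is fractional. ∎

## 6 DISCUSSION

Insensitivity of the MAP solution implies exact persistency of the LP, with no reference to dual variables, but it takes perturbations by a factor $k-1$. For $k\ge4$, robustness of most labels to factor-2 perturbations cannot by itself explain persistency. An explanation at that scale needs further structure, such as the small supports of Corollary 3.

Our results are theoretical, and we have not measured stability at factor $k-1$ on vision benchmarks. Three questions remain open. For $\beta\ge k-1$, the critical $\gamma$ is determined by system (2), but our closed forms locate it only within a factor $1+1/\beta$. For planar graphs, the critical $\beta$ lies between order $\sqrt k$ and $k-1$. For other potentials, such as truncated linear ones, we do not know whether any finite factor suffices.

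## A Proof Details

### A.1 Proofs of Lemma 1 and Corollary 1

*Proof of Lemma 1.* The vector $\xi_u$ sums to zero and vanishes outside $S_u$. It is nonpositive at $g(u)$ and nonnegative elsewhere. Every label of $S_u\setminus\{g(u)\}$ has positive mass in $x_u$. So for small $\tau>0$, the vector $x^\tau_u$ is a probability vector, positive on $S_u\setminus\{g(u)\}$ and zero outside $S_u$.

Fix an edge $uv$, and let $a=g(u)$ and $b=g(v)$. The sign of each coordinate of $x_u^\tau-x_v^\tau$ is the same for all small $\tau>0$. Let $P$ be the set of positive coordinates. By (1) and continuity, the derivative in (3) equals $-(\xi_u-\xi_v)(P)$. Moreover,
$$S_u\setminus(S_v\cup\{a\})\subseteq P\subseteq S_u .$$

Suppose $a=b$. If $S_u=S_v$, both sides of (3) are zero. Otherwise $x^\tau_u\ne x^\tau_v$, so $P\neq\emptyset$. Exchanging $u$ and $v$ if necessary, we may assume $a\notin P$. Then $P$ is admissible, and (2) gives (3).

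Suppose $a\ne b$. Then $P'=(P\cup\{a\})\setminus\{b\}$ is admissible. The vector $\xi_u-\xi_v$ is nonpositive at $a$ and nonnegative at $b$, so $(\xi_u-\xi_v)(P)\ge(\xi_u-\xi_v)(P')$. Again (2) gives (3).

Finally, $\langle\theta_u,\xi_u\rangle=\mathbb E\,\theta_u(h(u))-\theta_u(g(u))$. Summing over vertices and edges gives
$$\frac d{d\tau}\Big|_{0^+}Q(x^\tau)\le Q^*(g)-\mathbb E\,Q^*(h).$$
The left side is nonnegative when $x$ is optimal. ∎

*Proof of Corollary 1.* Use the weights of $Q^*$, and add $\epsilon$ to each $\theta_u(g(u))$. This is a $(\beta,\gamma,\epsilon)$-perturbation, and up to a constant its objective is $Q^*(\cdot)-\epsilon\operatorname{ham}(\cdot,g)$. Let $f$ minimize it, so that $\operatorname{ham}(f,g)\le s$.

The edges touching vertices where $f\ne g$ have total weight at most $Ds$, and $|\kappa-1|\le\gamma$. Hence
$$Q^*(f)-Q^*(g)\ge Q(f)-Q(g)-\gamma Ds\ge-\gamma Ds .$$
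By the choice of $f$, every labeling $h$ therefore satisfies
$$\epsilon\operatorname{ham}(h,g)\le Q^*(h)-Q^*(g)+(\epsilon+\gamma D)s .$$
Take expectations for the random $h$ of Lemma 1. Every $u\in Z(x)$ has $|S_u|\ge2$, so $\mathbb E\operatorname{ham}(h,g)\ge m|Z(x)|$. ∎

### A.2 Proofs of Lemma 2 and Corollary 3

We pick the first element of a set in a shared random order, as in Broder (1997). The order is on a random subset of the labels, whose law is the derivative of a product measure.

*Proof of Lemma 2.* Let $p=1/(\beta+1)\le1/k$, so that $1-p=1/\rho$. Choose a nonempty set $X\subseteq L$ with probability proportional to
$$\frac{d}{dp}\Big[p^{|X|}(1-p)^{k-|X|}\Big]=p^{|X|-1}(1-p)^{k-|X|-1}(|X|-kp).$$
These numbers are nonnegative because $kp\le1$. Order $X$ uniformly at random. Let $R(a,S)$ be the first element of $X\cap S$, or $a$ if this intersection is empty.

Let $U\subseteq L$ have size $n\ge1$. Under the product measure, the sets meeting $U$ have total mass $1-(1-p)^n$. Differentiating and normalizing gives $\Pr[X\cap U\ne\emptyset]=n\rho^{k-n}/k$. By symmetry, each element of $U$ is first in $X\cap U$ with probability
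$$c_n=\rho^{k-n}/k .$$
In particular, $\xi(a,S)$ equals $c_{|S|}$ on $S\setminus\{a\}$. For $1\le n<k$ we have
$$c_n-c_{n+1}\ge c_{n+1}/\beta,\tag{5}$$
$$n\,c_{n+1}-(n-1)c_n\ge c_{n+1}/\beta.\tag{6}$$
Indeed, (5) is an equality, and (6) reduces to $n\le\beta$. By (6), the probability $(n-1)c_n$ of leaving the mark increases with $n$. So the mobility is $c_2=\rho^{k-2}/k$.

To check (2), put $n=|S|$, $n'=|S'|$, $t=|S\setminus S'|$ and $t'=|S'\setminus S|$.

*Equal marks.* The two outputs can differ only if the first element of $X\cap(S\cup S')$ lies in $S\triangle S'$. So the left side of (2) is at most $(t+t')c_{n+t'}/\beta$. The right side is
$$F=t\,c_n+(|P|-t)(c_n-c_{n'}).$$
By (5), $c_n-c_{n+t'}\ge t'c_{n+t'}/\beta$. There are three cases.

- If $t=0$, then $n'=n+t'$ and $|P|\ge1$. So $F\ge c_n-c_{n+t'}\ge t'c_{n+t'}/\beta$.
- If $1\le t\le t'$, then $c_n\ge c_{n'}$. So $F\ge tc_n\ge(t+t'/\beta)c_{n+t'}$.
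- If $t>t'$, then $c_n<c_{n'}$, and $F$ is smallest when $|P|=n-1$. Summing (6) from $n'$ to $n-1$ gives
$$F\ge(n-1)c_n-(n'-1)c_{n'}+t'c_{n'}\ge(t-t')c_n/\beta+t'c_n\ge(t+t')c_n/\beta,$$
where the last step uses $\beta\ge2$.

In each case $F\ge(t+t')c_{n+t'}/\beta$.

*Different marks.* The left side of (2) is $-\gamma\Pr[R(a,S)=R(b,S')]$. The outputs agree if the first element of $X\cap(S\cup S')$ lies in $S\cap S'$. So this side is at most $-\gamma|S\cap S'|\,c_{|S\cup S'|}$.

Drifts sum to zero, $a\in P$, and $b\notin P$. So the right side equals
$$-|S\setminus P|\,c_n-|P\cap S'|\,c_{n'} .$$
The sets $S\setminus P$ and $P\cap S'$ partition $S\cap S'$. The first is empty if $n=1$, and the second is empty if $n'=1$. Hence the right side is at least $-|S\cap S'|\,c_2$. Thus (2) holds for $\gamma=c_2/c_k=\rho^{k-2}$. ∎

*Proof of Corollary 3.* Take $X=L$ in the construction above. Then $c_n=1/n$ and $m=\frac12$. For $\beta=r-1\ge2$, inequalities (5) and (6) hold for all $n<r$. The same verification gives (2), with $\gamma=c_2/c_r=r/2$, for all pairs with $|S\cup S'|\le r$. The proofs in Appendix A.1 use (2) only for pairs that occur on edges, so the bound of Corollary 1 applies. ∎

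### A.3 Proof of Lemma 3

System (2) is linear in the law of $R$ and invariant under permutations of the labels. Conjugating $R$ by a uniformly random permutation therefore preserves validity. Afterwards, $\Pr[R(a,S)=i]=c_{|S|}$ for all $i\in S\setminus\{a\}$, for some numbers $c_2,\dots,c_k\ge0$ that are not all zero.

Take a marked set $(a,S)$ with $2\le|S|=n<k$, and let $S^+=S\cup\{j\}$ with $j\notin S$. The outputs on $(a,S)$ and $(a,S^+)$ differ whenever the second is $j$, which has probability $c_{n+1}$.

Apply (2) to the pair $(a,S),(a,S^+)$ with $P=\{i\}$, for any $i\in S\setminus\{a\}$. This gives (5). Apply it to the reversed pair with $P=S^+\setminus\{a\}$. This gives (6).

Together, (5) and (6) show that $c_n=0$ if and only if $c_{n+1}=0$. So all $c_n$ are positive, and so is the mobility. For $n=k-1$ they give
$$(k-2)(1+1/\beta)\,c_k\le(k-2)\,c_{k-1}\le(k-1-1/\beta)\,c_k ,$$
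which rearranges to $\beta\ge k-1$.

Now take distinct labels $a,b,i$. Apply (2) to the pair $(a,\{a,i\}),(b,S')$, with $i\in S'$ and $P=\{a\}$. Write $\xi'=\xi(b,S')$. The outputs agree with probability at most $\xi'(a)+\xi'(i)$, so
$$\gamma\big(\xi'(a)+\xi'(i)\big)\ge c_2+\xi'(a).$$
The choice $S'=L\setminus\{a\}$ gives $\gamma\ge c_2/c_{k-1}$. The choice $S'=L$ gives $\gamma\ge\frac12(1+c_2/c_k)$. By (5), $c_2\ge\rho^{n-2}c_n$, and (4) follows. ∎

### A.4 Proof of Lemma 4

We build a finite template whose LP solution has $k$ times less fractional mass at its outputs than at its inputs. A theorem of the alternative then yields either a valid rounding, or weights for which a long chain of templates is stable up to a constant. Thapper and Živný (2012) use a similar alternative, between random operations and bad instances, to characterize exact tightness of the LP.

**The template.** Let $T$ be the set of pairs $(a,y)$ with $a\in L$, $y\in\{0,\dots,k\}^L$, $y(a)=0$ and $y\ne0$. The vertex $(a,y)$ has list $\{a\}\cup\operatorname{supp}(y)$, and we set $g(a,y)=a$. All labelings and feasible points below respect the lists. For each nonempty $A\subseteq L\setminus\{a\}$, call $(a,k\mathbf 1_A)$ an *input* and $(a,\mathbf 1_A)$ the corresponding *output*.

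For a real number $\sigma$, define
$$z^\sigma_{(a,y)}=\mathbf 1_a+\sigma\,(y-\|y\|_1\mathbf 1_a).$$
Let $\pi=z^\delta$ with $\delta=1/(2k^2)$. Each $\pi_u$ is a probability vector with more than half its mass on $g(u)$.

An *arc* is a triple $\alpha=(u,v,P)$, with $u\ne v$ in $T$ and $P\subseteq L$, such that $\pi_u\ge\pi_v$ on $P$ and $\pi_u\le\pi_v$ off $P$. Its *penalty* is
$$H_\alpha(z)=d(z_u,z_v)-(z_u-z_v)(P)\ge0 .$$
This is a Potts edge plus node costs. It vanishes at $\pi$ by (1). It also vanishes at $g$, because $g(u)\ne g(v)$ forces $g(u)\in P$ and $g(v)\notin P$.

For a labeling $h$, let $\Delta_u=\mathbf 1_{h(u)}-\mathbf 1_{g(u)}$ and
$$K_\alpha(h)=\kappa(g(u),g(v))\big([h(u)\ne h(v)]-[g(u)\ne g(v)]\big)-(\Delta_u-\Delta_v)(P).$$
If the edge weight in $H_\alpha$ is multiplied by any factor in $[1/\beta,\gamma]$, then the resulting cost of $h$ minus that of $g$ is at least $K_\alpha(h)$.

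**The alternative.** Ville's theorem states that for a real matrix $M$, either $M\lambda>0$ for some $\lambda\ge0$, or $\mu^\top M\le0$ for some probability vector $\mu$. Index the rows by the labelings $h\ne g$ of $T$. Take as columns the functions $K_\alpha$ and, for every $a$ and $A$, the two functions
$$\pm\big([h(a,k\mathbf 1_A)\ne a]-[h(a,\mathbf 1_A)\ne a]\big).$$

**The second case gives a valid rounding.** In this case there is a random labeling $h\ne g$ with $\mathbb E K_\alpha(h)\le0$ for every arc, in which each input and its output change label with equal probability.

Take distinct vertices $u=(a,y)$ and $v=(a,y')$ with $y\ge y'$. Then $(u,v,L\setminus\{a\})$ is an arc, so
$$\Pr[h(u)\ne h(v)]/\beta\le\Pr[h(u)\ne a]-\Pr[h(v)\ne a].$$
This is trivially true for $u=v$ as well. If $y$ has support $A$, then $k\mathbf 1_A\ge y\ge\mathbf 1_A$. Add the inequalities for these two steps. The right sides sum to zero, so $h(a,y)=h(a,\mathbf 1_A)$ almost surely.

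Define $R(a,\{a\})=a$, and $R(a,S)=h(a,\mathbf 1_{S\setminus\{a\}})$ for $|S|\ge2$. Since $h\ne g$, this is a support rounding. We check (2) for a pair $(a,S),(b,S')$ and an admissible $P$.

Suppose $|S|,|S'|\ge2$. Let $y$ equal $k$ on $P\setminus\{a\}$, equal $1$ on $S\setminus(P\cup\{a\})$, and vanish elsewhere. Put $u=(a,y)$ and $v=(b,\mathbf 1_{S'\setminus\{b\}})$. We claim that $(u,v,P)$ is an arc.

- For labels other than $a$ and $b$, the required inequalities follow from $S\setminus S'\subseteq P$.
- If $a\ne b$, they hold at $a\in P$ and $b\notin P$, because the marks carry more than half the mass.
- If $a=b$, then $a\notin P$ and $\|y\|_1\ge k>|S'|-1$, so $\pi_u(a)<\pi_v(a)$.

For this arc, $\mathbb E K_\alpha(h)\le0$ is exactly (2).

The remaining cases hold for every support rounding. If $S=\{a\}$, then $a\ne b$ and $P=\{a\}$, and (2) reads $-\gamma q\le-q$ with $q=\Pr[R(b,S')=a]$. If $S'=\{b\}$, then $P=S\setminus\{b\}$. For $a=b$, (2) then reads $q/\beta\le q$ with $q=\Pr[R(a,S)\ne a]$. For $a\ne b$, it reads $-\gamma q\le-q$ with $q=\Pr[R(a,S)=b]$.

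So $R$ is valid, contrary to the hypothesis of the lemma.

**The first case gives the instance.** We therefore have weights $\lambda_\alpha\ge0$ and real numbers $\psi_{a,A}$ that make the left side of (7) below positive for every $h\ne g$, where
$$\Psi_{\rm in}(h)=\sum_{a,A}\psi_{a,A}[h(a,k\mathbf 1_A)\ne a],\qquad\Psi_{\rm out}(h)=\sum_{a,A}\psi_{a,A}[h(a,\mathbf 1_A)\ne a].$$
These are finitely many strict inequalities, so we may assume that every $\lambda_\alpha$ is positive. After scaling, every labeling $h$ of $T$ satisfies
$$\sum_\alpha\lambda_\alpha K_\alpha(h)+\Psi_{\rm in}(h)-\Psi_{\rm out}(h)\ge2\operatorname{ham}(h,g).\tag{7}$$

Let $H=\sum_\alpha\lambda_\alpha H_\alpha$. Take copies $T_1,\dots,T_N$ of $T$, and identify each output of $T_\ell$ with the corresponding input of $T_{\ell+1}$. Identified vertices have the same list and the same label under $g$. Fix an input $u^*=(a^*,k\mathbf 1_{i^*})$ of $T_1$. The objective of our instance is
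$$Q(z)=\sum_{\ell=1}^NH(z|_{T_\ell})-\eta\,z_{u^*}(i^*),$$
where $\eta\in(0,1)$ is chosen below, independently of $N$. Parallel edges are merged. Each vertex lies in at most two copies, so the maximum degree and $D$ are bounded.

**Stability.** Let $Q'$ be the objective of a $(\beta,\gamma,1)$-perturbation. Sum (7) over the copies. The $\Psi$ terms telescope, leaving at most $2\|\psi\|_1$ in absolute value. The perturbation of node costs favors $h$ by at most $\operatorname{ham}(h,g)$. Hence
$$Q'(h)-Q'(g)\ge\operatorname{ham}(h,g)-2\|\psi\|_1-1 .$$
Every MAP labeling of $Q'$ is thus within distance $s=2\|\psi\|_1+1$ of $g$.

**The zeros of $H$.** Let $z$ be feasible on $T$ with $H(z)=0$. Suppose $u\ne v$ and $\pi_u(i)=\pi_v(i)$. Both $P=\{j:\pi_u(j)>\pi_v(j)\}$ and $P\cup\{i\}$ define arcs, so (1) gives $z_u(i)=z_v(i)$. This has two consequences.

1. There are functions $f_i$ with $f_i(0)=0$ such that $z_{(a,y)}(i)=f_i(y(i))$ whenever $i\ne a$.
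2. For fixed $a$, the sum $\sum_{i\ne a}f_i(y(i))=1-z_{(a,y)}(a)$ depends only on $\|y\|_1$.

Given $i\ne j$, choose a third label $a$. Comparing $y=\mathbf 1_i$ with $y=\mathbf 1_j$ shows that all $f_i(1)$ equal one number $\sigma\ge0$. Comparing $t\mathbf 1_i$ with $(t-1)\mathbf 1_i+\mathbf 1_j$ gives $f_i(t)=f_i(t-1)+\sigma$. Therefore $z=z^\sigma$.

The zero set of $H$ is closed and convex, and it contains $g=z^0$ and $\pi=z^\delta$. So it equals $\{z^\sigma:0\le\sigma\le\sigma^*\}$ for some $\sigma^*\ge\delta$. Feasibility at $(a,k\mathbf 1_{L\setminus\{a\}})$ gives $\sigma^*\le1/(k(k-1))$. For $0<\sigma\le\sigma^*$, every $z^\sigma_u$ therefore has an entry in $(0,\frac12]$ and is fractional.

**The MAP and LP solutions.** Subdivide the feasible region on $T$ into finitely many polytopes on which $H$ is linear. Choose $\eta$ smaller than every positive value that $H$ takes at a vertex of this subdivision.

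Labelings of $T$ are among these vertices, and $g$ is the only one with $H=0$. So $Q(h)>0=Q(g)$ for every labeling $h\ne g$ of the chain, and $g$ is its unique MAP labeling.

On $T_1$, the function $H(z)-\eta z_{u^*}(i^*)$ is positive at every vertex of the subdivision with $H>0$. At $z^\sigma$ with $0\le\sigma\le\sigma^*$ it equals $-\eta k\sigma$. Its unique minimizer is therefore $z^{\sigma^*}$.

It follows that $Q(z)\ge-\eta k\sigma^*$. Equality holds exactly when $z|_{T_\ell}=z^{\sigma_\ell}$ for all $\ell$, with $\sigma_1=\sigma^*$ and $\sigma_\ell\in[0,\sigma^*]$. The identifications between consecutive copies say precisely that $\sigma_\ell=k\sigma_{\ell+1}$. So the bound is attained by exactly one point, which has $\sigma_\ell=\sigma^*k^{1-\ell}>0$. This point is fractional at every vertex. ∎

### A.5 Proof of Corollary 2

We may assume $\gamma=\rho^{k-2}$. Let $g_B$ be the MAP labeling of the induced instance, with objective $Q_B$ and adversarial objective $Q_B^*$. By stability, every labeling $h$ of $B$ satisfies
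$$Q^*_B(h)-Q^*_B(g_B)\ge\epsilon\operatorname{ham}(h,g_B),\tag{8}$$
and the same holds for $Q_B$. Let $g$ be the MAP labeling of the full instance, and define
$$Y_1=\{u\in B:x_u\ne\mathbf 1_{g_B(u)}\},\qquad Y_2=\{u\in B:g(u)\ne g_B(u)\}.$$
Then $Z(x)\cap B\subseteq Y_1\cup Y_2$.

For $Y\in\{Y_1,Y_2\}$ and $U\subseteq Y$, call an edge *exposed* if it joins $U$ to $(Y\setminus U)\cup(V\setminus B)$. Let $\operatorname{out}(U)$ be the total weight of exposed edges. We claim that
$$\epsilon|U|\le2k\operatorname{out}(U).\tag{9}$$

For $Y_1$, use the rounding of Lemma 2 with marks $g_B$, but move $x$ and round only on $U$. Let $h=g_B$ on $B\setminus U$. Vertices of $B\setminus Y_1$ have singleton sets $S_v$ and would not move anyway. So (3) still holds on every edge that touches $U$ and is not exposed.

An exposed edge adds at most $w_{uv}$ to the derivative of $Q$, and at most $w_{uv}$ to $\mathbb E\,Q_B^*(h)-Q_B^*(g_B)$. Optimality of $x$ therefore gives
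$$\mathbb E\,Q^*_B(h)-Q^*_B(g_B)\le2\operatorname{out}(U).$$
The mobility is at least $1/k$, so (8) gives (9).

For $Y_2$, exchange the labels of $g$ and $g_B$ on $U$. This does not decrease $Q(g)$, and it increases $Q_B(g_B)$ by at least $\epsilon|U|$. In the sum of the two changes, all terms cancel except those of exposed edges. Thus $\epsilon|U|\le2\operatorname{out}(U)$.

Taking $U=Y$ in (9) gives $|Y|\le2k\,w(\partial B)/\epsilon$ for both sets, which proves the first claim.

Now let $u\in Y$ be at distance more than $t$ from $V\setminus B$. Let $U_j$ be the set of vertices of $Y$ within distance $j$ of $u$. For $j<t$ we have $\operatorname{out}(U_j)\le D|U_{j+1}\setminus U_j|$, so (9) gives
$$|U_t|\ge\big(1+\epsilon/(2kD)\big)^t .$$
On the grid $|U_t|\le(2t+1)^2$, and hence $t=O(\Lambda\log\Lambda)$. ∎

*The threshold for blocks is the same.* Take the chain of Appendix A.4 as the block $B$. Remove the $\eta$ term, add $\Psi_{\rm in}$ on $T_1$, and subtract $\Psi_{\rm out}$ on $T_N$. By (7), this block is $(\beta,\gamma,1)$-stable up to $0$.

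Add $k$ outside vertices, with one label each. An edge of weight $w$ from $u$ to the vertex with label $i$ costs $w(1-x_u(i))$. So $O(1)$ such edges, of bounded weight, restore the original objective up to a constant. Then $w(\partial B)=O(1)$, while the LP is fractional on all of $B$.
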